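# Optimal Communication for Every Quadratically Coupled Federated Model: Compression, Local Training, and Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression, local training and personalization all reduce communication in federated learning, but their limits are known only for a few models. We determine these limits for every model in which smooth convex private losses are tied together by known linear maps and a known quadratic penalty.

The answer is read from one matrix $N$ built from the model. Let $\kappa_\star$ be the condition number of $N$ after the best block-diagonal scaling, and let $v_i$ be the largest eigenvalue of $N_{ii}(N^{-1})_{ii}$. Without compression, the minimax squared error after $T$ rounds is exactly $\big((\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1)\big)^{2T}$. With independent unbiased compressors of relative variances $\omega_i$, the optimal linear rate is $1-\Theta(1/\Gamma)$, where
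$$\Gamma=\max\{\sqrt{\kappa_\star},\ \max_i(1+\omega_i)\sqrt{v_i}\}.$$
A new algorithm attains this rate. In particular, client $i$ needs only about $\sqrt{v_i}\log(1/\epsilon)$ uploads, and all clients can meet these budgets at once without increasing the order of the number of rounds.

The lower bounds hold in high dimension for all randomized algorithms with gradient and proximal oracles. We also show that the number of rounds can be quadratically larger than any split of the clients into two groups would predict.

## 1 Introduction

The dissertation of Yi (2025) studies three ways to save communication in federated learning (FL): compression, local training (LT) and personalization. It argues that personalization, like LT, is a source of acceleration. We ask how much communication remains necessary when all three are available.

We consider $n\ge2$ clients and the problem
$$
\min_{x\in\mathbb R^{m\times d}}\ \frac12\|x\|_G^2+\sum_{i=1}^n f_i(E_ix). \tag{P}
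$$
Each row of $x$ is a block of $d$ parameters, such as a global model, a local model or a layer. Inner products are Frobenius products, and $\|x\|_A^2=\langle x,Ax\rangle$.

The function $f_i:\mathbb R^{k_i\times d}\to\mathbb R$ is private to client $i$. It is $\mu_i$-strongly convex and $L_i$-smooth, with $0\le\mu_i<L_i$. The matrices $G\succeq0$ and $E_i\in\mathbb R^{k_i\times m}$ and the constants $\mu_i,L_i$ are public, and we call them the **model**. We assume
$$H:=G+\sum_i\mu_iE_i^\top E_i\succ0 .$$

Problem (P) covers the following formulations.

- **Empirical risk minimization (ERM):** $m=1$, $G=0$, $E_i=1$.
- **FLIX** (Gasanov et al., 2022): $m=1$, $G=0$, $E_i=\alpha_i\in(0,1]$.
- **The mixture model** (Hanzely and Richtárik, 2020): $m=n$, $E_i$ selects row $i$, and $G=\lambda(I-\mathbf 1\mathbf 1^\top/n)$.
- **Multi-task learning:** as above, with any graph Laplacian or task-relationship matrix $G$.
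- **Shared layers, private layers and weighted cluster models:** the $E_i$ select or mix rows.

**Prior work: local training and personalization.** Scaffnew (Mishchenko et al., 2022) solves ERM in $O(\sqrt\kappa\log\frac1\epsilon)$ rounds, where $\kappa=L/\mu$. Scafflix (Yi, 2025, Chapter 3) gives each client its own stepsize. It solves FLIX in $O(\sqrt{\kappa_{\max}}\log\frac1\epsilon)$ rounds, where $\kappa_{\max}=\max_iL_i/\mu_i$. For the mixture model with common constants, Hanzely et al. (2020) prove matching bounds for linear-span algorithms. Related formulations are treated by Hanzely et al. (2021) and Sadiev et al. (2021).

**Prior work: compression.** For ERM with common constants, ADIANA (Li et al., 2020) is optimal among linear-span algorithms with independent unbiased compressors (He et al., 2023). LoCoDL and BiCoLoR (Condat et al., 2025, 2026) combine compression with LT, at a slower rate.

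**Prior work: splitting methods.** Giselsson and Boyd (2017) show that Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and that this is tight for that method. They propose to choose the metric that minimizes $\kappa$. FedSplit (Pathak and Wainwright, 2020) applies the method to ERM.

**Motivation and challenge.** The analysis of Scafflix uses a different inner product at each client. One may hope that a good choice of these inner products is all that an optimal method needs. Existing lower bounds cannot decide this, because they describe the worst model with given summary constants. This leads to the following question.

*For a given model, can we determine*

*a. the smallest possible number of communication rounds,*

*b. the smallest possible uplink communication of each client,*

*c. whether a single algorithm achieves both?*

**Contributions.** We answer all three parts for every model. To the best of our knowledge, no such characterization was known.

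1. We find the exact minimax error after any number of uncompressed rounds (Theorem 1). The new part is the lower bound, which turns a certificate that a metric is optimal into a hard instance for all algorithms.
2. We find the optimal rate under compression, up to universal constants and with no extra logarithmic factor (Theorem 2). It is attained by a new algorithm, CoPeL.
3. We find the optimal number of uploads of each client, within a factor that tends to 2 for strongly coupled clients. We also show that there is no trade-off between rounds and uploads (Theorem 3).
4. We show that splitting the clients into two groups, as in the lower bounds of Arjevani and Shamir (2015) and Hanzely et al. (2020), cannot give the right answer in general (Proposition 4).

**Table 1.** Communication rounds, without the factor $\log(1/\epsilon)$.

| Method | Models | Compression | Rounds | Matching lower bound |
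|---|---|---|---|---|
| Scafflix | FLIX | ✗ | $\sqrt{\kappa_{\max}}$ | ✗ |
| Hanzely et al. (2020) | mixture | ✗ | $\sqrt{\min(L,\lambda)/\mu}$ | span algorithms |
| ADIANA | ERM | ✓ | $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ | span algorithms |
| LoCoDL | ERM | ✓ | $\chi+\sqrt{\chi\kappa}$, with $\chi=(1+\omega)(1+\omega/n)$ | ✗ |
| **This paper** | **all of (P)** | ✓ | $\sqrt{\kappa_\star}+\max_i(1+\omega_i)\sqrt{v_i}$ | **each model, randomized algorithms** |

## 2 Models and their properties

### 2.1 The coupling matrix

Set $\beta_i=L_i-\mu_i$ and define
$$
g_i=f_i-\tfrac{\mu_i}2\|\cdot\|^2,\qquad h_i=g_i^*-\tfrac1{2\beta_i}\|\cdot\|^2 .
$$
The function $g_i$ is convex and $\beta_i$-smooth. By the duality between smoothness and strong convexity, $h_i$ is proper, closed and convex. Every proper closed convex function arises in this way.

Stack the $E_i$ into a matrix $E$ with $k=\sum_ik_i$ rows. The **coupling matrix** of the model is
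$$
N=\operatorname{Diag}(\beta_i^{-1}I_{k_i})+EH^{-1}E^\top\succ0 .
$$
A subscript $i$ denotes the block of rows of client $i$, and $N_{ii}$ is the corresponding diagonal block.

Let $x^\star$ solve (P) and put $y_i^\star=\nabla g_i(E_ix^\star)$. Then $x^\star=x(y^\star)$, where $x(y):=-H^{-1}E^\top y$. Moreover $E_ix^\star\in\partial h_i(y_i^\star)+y_i^\star/\beta_i$, that is, $-(Ny^\star)_i\in\partial h_i(y_i^\star)$. So $y^\star$ is the unique solution of
$$
\min_{y\in\mathbb R^{k\times d}}\ \frac12\|y\|_N^2+\sum_ih_i(y_i). \tag{D}
$$

As in the analysis of Scafflix, we measure the error in the parameters together with the error in the control variates:
$$
\Psi(x,y)=\|x-x^\star\|_H^2+\sum_i\beta_i^{-1}\|y_i-y_i^\star\|^2 .
$$
We have $\Psi(x(y),y)=\|y-y^\star\|_N^2$. The initial error is $\Psi^0:=\Psi(0,0)=\|y^\star\|_N^2$.

### 2.2 Two condition numbers

Let $\mathcal D$ be the set of positive definite block-diagonal matrices with one block per client. Define
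$$
\kappa_\star=\min\{\kappa:\ D\preceq N\preceq\kappa D\text{ for some }D\in\mathcal D\},
\qquad
v_i=\lambda_{\max}\big(N_{ii}(N^{-1})_{ii}\big),
$$
and write $K=\sqrt{\kappa_\star}$.

The number $\kappa_\star$ is computed by a semidefinite program whose size does not depend on $d$. The number $v_i$ is a block version of the variance inflation factor of regression. It is unchanged if all clients other than $i$ are merged. Taking diagonal blocks in $N\preceq\kappa_\star D$ and $N^{-1}\preceq D^{-1}$ gives $v_i\le\kappa_\star$.

For $F\in\mathcal D$, the change of variables $y\mapsto F^{1/2}y$ replaces $N$ by $F^{-1/2}NF^{-1/2}$. It preserves the form of (D), the error $\|y-y^\star\|_N$, and the numbers $\kappa_\star$ and $v_i$. We use two choices of $F$.

- In **optimal coordinates**, $K^{-1}I\preceq N\preceq KI$.
- In **balanced coordinates**,
$$I\preceq N_{ii}=(N^{-1})_{ii}\preceq\sqrt{v_i}\,I\quad\text{for all }i. \tag{1}$$

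To obtain (1), take the positive definite solution $F_i$ of $F_i(N^{-1})_{ii}F_i=N_{ii}$, which is a matrix geometric mean. This makes the two blocks equal. The left inequality then follows from $N+N^{-1}\succeq2I$, and the right one from $v_i=\lambda_{\max}(N_{ii}^2)$. In particular $v_i\ge1$.

### 2.3 Algorithms and compressors

**Local training.** Client $i$ accesses $f_i$ through an oracle. Given $z\in\mathbb R^{k_i\times d}$ and a $k_i\times k_i$ matrix $R\succ0$, the oracle returns
$$
y=\arg\min_{y'}\ h_i(y')+\tfrac12\|y'\|_R^2-\langle z,y'\rangle, \tag{2}
$$
the point $p=z-Ry+y/\beta_i$, and the value $f_i(p)$. One has $y=\nabla g_i(p)$.

The choice $R=\beta_i^{-1}I$ gives the value and gradient at $z$. The choice $R=(\beta_i^{-1}+\frac{\gamma}{1+\gamma\mu_i})I$ gives $\operatorname{prox}_{\gamma f_i}$ at $(1+\gamma\mu_i)z$. As in Grudzień et al. (2023), a call stands for an inner loop of local training.

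**Rounds.** In each round, the server sends arbitrary messages to the clients. Each client makes adaptive oracle calls and forms an arbitrary matrix $w$. The server receives $\mathcal C_i^t(w)$, where
$$
\mathbb E\,\mathcal C_i^t(w)=w,\qquad\mathbb E\|\mathcal C_i^t(w)-w\|^2\le\omega_i\|w\|^2 .
$$
The compressors are mutually independent. After $T$ rounds the server outputs a pair $(x,y)$.

Algorithms know the model, may be randomized, and may keep any state. We make no span assumption. We require only that the number of oracle calls be bounded independently of $d$. The bound may be arbitrarily large.

The **minimax error** of the model is
$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup\ \mathbb E\,\Psi(x,y),$$
where the supremum is over $d$, the compressors, and the functions $f_i$ with $\Psi^0\le1$.

## 3 Proposed algorithms

Both algorithms work on (D) and output $(x(y^T),y^T)$, mapped back to the original coordinates.

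### 3.1 OptPR

The first algorithm is Peaceman–Rachford splitting with a matrix relaxation at the server.

> **Algorithm 1 (OptPR).** Set $y^0=0$. For $t=0,1,\dots$:
>
> 1. Define $u_i^t=\operatorname{prox}_{h_i}\big(((I-N)y^t)_i\big)-y_i^t$.
> 2. The server obtains an unbiased estimate $\hat u^t$ of $u^t$.
> 3. The server sets $y^{t+1}=y^t+\frac\rho2(I+N^{-1})\hat u^t$.

We use two versions.

- **Full version.** Use optimal coordinates, $\hat u^t=u^t$ and $\rho=4K/(K+1)^2$.
- **Serial version.** Use balanced coordinates and $\rho=2/\sum_j(1+\sqrt{v_j})$. The server contacts one client, choosing $i$ with probability $p_i=\rho(1+\sqrt{v_i})/2$. The only nonzero block of $\hat u^t$ is $u_i^t/p_i$.

In both versions the clients are stateless.

### 3.2 CoPeL

Optimal coordinates minimize the number of rounds, whereas balanced coordinates control the compression noise. The two can be far apart. CoPeL (**Co**mpression, **Pe**rsonalization, **L**ocal training) compresses in balanced coordinates. It brings in the optimal metric through a proximal term that stays at the client.

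Work in balanced coordinates, and take $D\in\mathcal D$ with $K^{-1}D\preceq N\preceq KD$. Let $\Pi$ be the spectral projector of $D$ for the eigenvalues at least 1, and let $\Pi'=I-\Pi$. Both are block-diagonal. Define
$$
\Lambda=\Pi D+\Pi'D^{-1},\qquad X=\Pi-\Pi'N,\qquad Z=\Pi'-\Pi N,
$$
$$
\Gamma=\max\Big\{\sqrt{\kappa_\star},\ \max_i(1+\omega_i)\sqrt{v_i}\Big\},\qquad\tau=16\Gamma,\qquad\theta=\frac\tau{\tau+1}.
$$

> **Algorithm 2 (CoPeL).** Set $y^{-1}=y^0=0$ and $\xi^0=0$. For $t=0,1,\dots$:
>
> 1. The server computes $z^t=(I-N)\big(y^t+\theta(y^t-y^{t-1})\big)$. It sends $z_i^t$ and $(Xy^t)_i$ to client $i$.
> 2. Client $i$ finds $\hat y_i$ and $\hat s_i\in\partial h_i(\hat y_i)$ such that $\xi_i^{t+1}:=\Pi_i\hat y_i+\Pi_i'\hat s_i$ satisfies
> $$\hat y_i+\hat s_i+\Lambda_i(\xi_i^{t+1}-\xi_i^t)=z_i^t .$$
> 3. Client $i$ uploads $c_i^t=\mathcal C_i^t(w_i^t)$, where $w_i^t=\xi_i^{t+1}-(Xy^t)_i$.
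> 4. The server sets $y^{t+1}=y^t+\big(\tau N+(X-Z)^\top X\big)^{-1}(X-Z)^\top c^t$.

Here $\Pi_i,\Pi_i',\Lambda_i$ are the diagonal blocks of client $i$. Step 2 is a single call to (2), with
$$R=(I+\Pi_i'\Lambda_i)^{-1}(I+\Pi_i\Lambda_i),\qquad z=(I+\Pi_i'\Lambda_i)^{-1}(z_i^t+\Lambda_i\xi_i^t).$$
The matrix in Step 4 is computed once.

CoPeL uses three known devices: the extrapolation of Chambolle and Pock (2011), the partial inverse of Spingarn (1983), and the compression of vanishing differences from DIANA (Mishchenko et al., 2019).

## 4 Optimal linear convergence results

**Theorem 1 (exact minimax error).** *Suppose that all $\omega_i=0$. For every model and every $T\ge1$,*
$$
\mathcal E_T=\left(\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}\right)^{2T}.
$$
*The full version of OptPR attains this value.*

So once each client has the right inner product, nothing is gained from momentum, randomization, longer messages or further local work.

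**Theorem 2 (optimal rate with compression).** *For every model, all $\omega_1,\dots,\omega_n\ge0$ and every $T\ge1$,*
$$
\max\Big\{1-\frac4\Gamma,\,0\Big\}^T\ \le\ \mathcal E_T\ \le\ \frac98\Big(1-\frac1{17\Gamma}\Big)^T .
$$
*CoPeL attains the upper bound. Hence, if $\Gamma\ge8$, the optimal number of rounds to reach error $\epsilon\in(0,1)$ lies between $\frac\Gamma8\log\frac1\epsilon$ and $\lceil17\Gamma\log\frac9{8\epsilon}\rceil$.*

**Remark (free compression).** Client $i$ can compress by a factor $1+\omega_i=\sqrt{\kappa_\star/v_i}$ without changing $\Gamma$. Beyond this threshold, it forces a number of rounds proportional to $1+\omega_i$. The threshold does not depend on how much the other clients compress.

We next count uncompressed uploads. In each round, the server now decides which clients upload, using what it has seen so far. Let $M_i$ be the number of uploads of client $i$. We say that an algorithm has error $\epsilon$ if $\mathbb E\Psi\le\epsilon$ whenever $\Psi^0\le1$.

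**Theorem 3 (uploads of each client).** *For every model and every $\epsilon\in(0,1)$, the following hold.*

*(a) Every algorithm with error $\epsilon$, whatever its number of rounds, satisfies*
$$\sup_{\text{instances}}\mathbb EM_i\ \ge\ \frac{\sqrt{v_i}-1}4\log\frac1\epsilon\qquad\text{for each }i.$$

*(b) Serial OptPR reaches error $\epsilon$ with*
$$\mathbb EM_i\ \le\ \frac{\sqrt{v_i}+1}2\log\frac1\epsilon+1\qquad\text{for all }i.$$

*(c) CoPeL reaches error $\epsilon$ in $\lceil17\sqrt{\kappa_\star}\log\frac9{8\epsilon}\rceil$ rounds, with $\mathbb EM_i\le17\sqrt{v_i}\log\frac9{8\epsilon}+1$ for all $i$.*

**Remark (error in $x$ alone).** Suppose that $\kappa_\star>1$ and all $v_i>1$. If we measure only $\|x-x^\star\|_H^2$, the lower bounds in Theorems 1 and 2 keep their rates. They lose a factor that depends on the model but not on $T$; see Appendix C.3.

By Theorem 3, the uplink cost of a client is a two-party quantity, determined by the client against the rest. The number of rounds is not such a quantity. Let $\kappa_{\rm cut}$ be the largest value of $\kappa_\star$ obtained by merging the clients into two groups, that is, by using two-block matrices in place of $\mathcal D$.

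**Proposition 4 (rounds are not determined by cuts).** *Every model satisfies $\kappa_{\rm cut}\le\kappa_\star\le\kappa_{\rm cut}^2$. For every $p\ge2$, there is a model with $p+2$ clients such that $\kappa_{\rm cut}\le49p$ and $\kappa_\star\ge p^2$.*

## 5 Implications

### 5.1 Implications for FLIX and Scafflix

Assume $\mu_i>0$. In FLIX, client $i$ contributes $f_i(\alpha_ix+(1-\alpha_i)x_i^{\rm loc})$, where $x_i^{\rm loc}$ minimizes $f_i$. The shift can be absorbed into the private function. Every admissible function $\phi$ arises in this way: take $f_i=\phi(\cdot-\frac{1-\alpha_i}{\alpha_i}\arg\min\phi)$. So FLIX is exactly the model with $E_i=\alpha_i$.

**Proposition 5.** *For FLIX, let $t_i=\alpha_i^2(L_i-\mu_i)/\sum_j\alpha_j^2\mu_j$ and $t=\sum_it_i$, and suppose that $t_1$ is the largest $t_i$. Then*
$$
v_i=1+\frac{t_i(t-t_i)}{1+t},\qquad
\kappa_\star=\begin{cases}\sum_i\alpha_i^2L_i\big/\sum_i\alpha_i^2\mu_i&\text{if }t_1\le t/2,\\[2pt](\sqrt{v_1}+\sqrt{v_1-1})^2&\text{if }t_1>t/2.\end{cases}
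$$

This has two consequences. First, $\kappa_\star$ can be arbitrarily smaller than the $\kappa_{\max}$ in the rate of Scafflix. It even stays bounded when a single $L_i$ tends to infinity.

Second, $\kappa_\star$ and the $v_i$ do not change when all $\alpha_i$ are multiplied by the same factor. In Scafflix, uniform personalization helps only through the initial error. Theorems 1 and 2 show that the same is true of the best possible algorithm, with or without compression.

### 5.2 Implications for ERM and the mixture model

Take common constants $L>\mu>0$ and $\omega$. For ERM, $N$ is a multiple of $I+(\kappa-1)\mathbf 1\mathbf 1^\top/n$. For the mixture model the same holds with $\kappa$ replaced by
$$\kappa_\lambda=\frac{L(\mu+\lambda)}{\mu(L+\lambda)},$$
a quantity that also appears in the unaccelerated rate of Yu et al. (2024). The computation in Proposition 5 gives $\kappa_\star=\kappa_\lambda$ and
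$$\Gamma=\Theta\big(\omega+(1+\omega/\sqrt n)\sqrt{\kappa_\lambda}\big).$$

For ERM, CoPeL is therefore an LT method with the rate of ADIANA. When $\omega=\sqrt n$ and $\kappa\ge n$, it improves on the bound for LoCoDL by a factor of order $n^{1/4}$.

### 5.3 Implications for coordinate methods

When all $k_i=1$, accelerated coordinate methods with importance sampling use about $\sqrt{N_{ii}/\lambda_{\min}(N)}\,\log\frac1\epsilon$ updates of block $i$ (Allen-Zhu et al., 2016; Chambolle et al., 2018). Theorem 3(b) replaces $1/\lambda_{\min}(N)$ by $(N^{-1})_{ii}$, which is never larger.

The gain can be polynomial. Let $a,b\in\mathbb R^n$ be orthonormal vectors with entries $\pm n^{-1/2}$, and let
$$N=I+(n-1)aa^\top-(1-1/n)bb^\top .$$
Then $v_i\le4$, so $O(\log\frac1\epsilon)$ contacts per client suffice. The earlier guarantee is of order $\sqrt n\log\frac1\epsilon$, whether it is applied to (D) or to its Fenchel dual.

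## 6 Discussion and future work

**Local computation.** We count communication only and assume that (2) is solved exactly. The server applies dense $k\times k$ matrices. We have not optimized the number of local gradient steps.

**Downlink.** CoPeL compresses the uplink, and every client listens in every round. Serial OptPR also saves downlink communication, but takes more rounds. We do not know whether both savings can be combined for every model.

**Scope of the lower bounds.** They concern dimensions that are large compared with the number of oracle calls, and the worst compressors with given $\omega_i$. They count rounds and messages rather than bits.

## References

- Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
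- A. Chambolle, M. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim., 2018.
- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.
- L. Condat, A. Maranjyan, P. Richtárik. LoCoDL: Communication-efficient distributed learning with local training and compression. ICLR, 2025.
- L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- G. Forsythe, E. Straus. On best conditioned matrices. Proc. AMS, 1955.
- E. Gasanov, A. Khaled, S. Horváth, P. Richtárik. FLIX: A simple and communication-efficient alternative to local methods in federated learning. AISTATS, 2022.
- P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control, 2017.
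- M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS, 2023.
- F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372, 2020.
- F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
- F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. arXiv:2102.09743, 2021.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
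- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
- V. Paulsen. *Completely Bounded Maps and Operator Algebras.* Cambridge University Press, 2002.
- G. Pisier. *Similarity Problems and Completely Bounded Maps.* Springer, 2001.
- A. Sadiev et al. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190, 2021.
- J. Shamma. Robust stability with time-varying structured uncertainty. IEEE Trans. Autom. Control, 1994.
- A. Shapiro. Optimal block diagonal $l_2$-scaling of matrices. SIAM J. Numer. Anal., 1985.
- J. Spingarn. Partial inverse of a monotone operator. Appl. Math. Optim., 1983.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
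- K. Yi. *Strategies for Improving Communication Efficiency in Distributed and Federated Learning: Compression, Local Training, and Personalization.* PhD dissertation, KAUST, arXiv:2509.08233, 2025.
- X. Yu, Z. He, Y. Sun, L. Xue, R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. arXiv:2410.08934, 2024.

## Appendix A: Convergence of OptPR

Let $W=N+2I+N^{-1}$. Fix $t$, and write $b=y^t-y^\star$ and $u=u^t$. By Step 1,
$$-(Ny^t+u)_i\in\partial h_i(y_i^t+u_i).$$
Monotonicity of the $\partial h_i$ gives $\langle b+u,\,Nb+u\rangle\le0$, that is,
$$
\langle(I+N)b,u\rangle\le-\|b\|_N^2-\|u\|^2 .
$$
Conditionally on $y^t$, we therefore have
$$
\begin{aligned}
\mathbb E\|y^{t+1}-y^\star\|_N^2
&=\|b\|_N^2+\rho\langle(I+N)b,u\rangle+\tfrac{\rho^2}4\mathbb E\|\hat u^t\|_W^2\\
&\le(1-\rho)\|b\|_N^2-\rho\Big(\|u\|^2-\tfrac\rho4\mathbb E\|\hat u^t\|_W^2\Big).
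\end{aligned}
$$
The last bracket is nonnegative in both versions.

- In the full version, $W\preceq(K+2+K^{-1})I=\frac4\rho I$.
- In the serial version, (1) gives $W_{ii}\preceq2(1+\sqrt{v_i})I$. So $\mathbb E\|\hat u^t\|_W^2=\sum_i\|u_i\|_{W_{ii}}^2/p_i\le\frac4\rho\|u\|^2$.

Hence $\mathbb E\|y^T-y^\star\|_N^2\le(1-\rho)^T\Psi^0$.

In the full version $1-\rho=(\frac{K-1}{K+1})^2$, which is the upper bound in Theorem 1. In the serial version, take $T=\lceil\rho^{-1}\log\frac1\epsilon\rceil$. Then $\mathbb EM_i=p_iT$, which proves Theorem 3(b). ∎

## Appendix B: Convergence of CoPeL

**Step 1: matrix estimates.** Direct computation gives
$$
X+Z=I-N,\qquad X-Z=(\Pi-\Pi')(I+N),\qquad\langle Xb,Zb\rangle=-\|b\|_N^2 . \tag{3}
$$
So $\langle b,(X-Z)^\top Xb\rangle=\|Xb\|^2+\|b\|_N^2$, and the inverse in Step 4 of the algorithm exists.

Take diagonal blocks in $N\preceq KD$ and $N^{-1}\preceq KD^{-1}$, and use (1). This gives $K^{-1}I\preceq D\preceq KI$, and so
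$$I\preceq\Lambda\preceq KI .$$
Since $\Pi$ commutes with $D$,
$$
\|Xb\|_\Lambda^2+\|Zb\|_{\Lambda^{-1}}^2=\|b\|_D^2+\|Nb\|_{D^{-1}}^2\le2K\|b\|_N^2 .
$$
It follows that, for every $b$,
$$
\|Xb\|^2\le\|Xb\|_\Lambda^2\le2K\|b\|_N^2,\qquad\|(I-N)b\|_{\Lambda^{-1}}^2\le4K\|b\|_N^2 . \tag{4}
$$

**Step 2: one iteration.** Let $a^t=\xi^t-Xy^\star$, $b^t=y^t-y^\star$ and $\delta^t=y^{t+1}-y^t$. Define
$$
V^t=\|a^t\|_\Lambda^2+\tau\|b^t\|_N^2,\qquad
\Phi^t=V^t+2\theta\langle a^t,(I-N)\delta^{t-1}\rangle+4K\theta^2\|\delta^{t-1}\|_N^2 .
$$
By Young's inequality and (4), $\Phi^t\ge\tau\|b^t\|_N^2$.

Fix $t$, and write $a=a^{t+1}$, $b=b^{t+1}$, $u=a-Xb$ and $\nu=c^t-w^t$. Note that $w^t=u+X\delta^t$.

Let $\eta=\Pi\hat s+\Pi'\hat y$, so that $\xi^{t+1}+\eta=\hat y+\hat s$. By monotonicity,
$$\langle a,\eta-Zy^\star\rangle=\langle\hat y-y^\star,\hat s+Ny^\star\rangle\ge0 .$$
Subtract $Xy^\star+Zy^\star=(I-N)y^\star$ from the client equation and pair the result with $a$. We get
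$$
\langle a,\Lambda(a-a^t)\rangle\le-\|a\|^2+\langle a,(X+Z)b\rangle-\langle a,(I-N)(\delta^t-\theta\delta^{t-1})\rangle . \tag{5}
$$
The server step can be written as $\tau N\delta^t=(X-Z)^\top(u+\nu)$. Pairing it with $b$ and using (3) gives
$$
\tau\langle b,N\delta^t\rangle=\langle a,(X-Z)b\rangle-\|Xb\|^2-\|b\|_N^2+\langle(X-Z)b,\nu\rangle . \tag{6}
$$
Add (5) and (6), multiply by 2, and use $\|a\|^2-2\langle a,Xb\rangle+\|Xb\|^2=\|u\|^2$. This yields
$$
\begin{aligned}
&V^{t+1}+\tau\|\delta^t\|_N^2+2\|u\|^2+2\|b\|_N^2+2\langle a,(I-N)\delta^t\rangle\\
&\qquad\le V^t-\|a-a^t\|_\Lambda^2+2\theta\langle a,(I-N)\delta^{t-1}\rangle+2\langle(X-Z)b,\nu\rangle\\
&\qquad\le\Phi^t+2\langle(X-Z)b,\nu\rangle .
\end{aligned}\tag{7}
$$
The last line applies Young's inequality and (4) to $2\theta\langle a-a^t,(I-N)\delta^{t-1}\rangle$.

**Step 3: the compression noise.** Let $\mathbb E_t$ be the expectation over the compressors of round $t$. Under it, $b^t$ and $w^t$ are fixed, and the blocks $\nu_i$ are independent and centered. The matrix $\Pi-\Pi'$ is block-diagonal and orthogonal, and $W_{ii}\preceq4\sqrt{v_i}\,I$ by (1). Therefore
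$$
\mathbb E_t\|(X-Z)^\top\nu\|_{N^{-1}}^2=\mathbb E_t\|(\Pi-\Pi')\nu\|_W^2\le\sum_i4\sqrt{v_i}\,\omega_i\|w_i^t\|^2\le4\Gamma\|w^t\|^2 .
$$
Since $b=b^t+\delta^t$ and $\tau=16\Gamma$,
$$
\begin{aligned}
2\,\mathbb E_t\langle(X-Z)b,\nu\rangle
&=2\,\mathbb E_t\langle\delta^t,(X-Z)^\top\nu\rangle\\
&\le\tfrac\tau2\,\mathbb E_t\|\delta^t\|_N^2+\tfrac12\|w^t\|^2\\
&\le\mathbb E_t\Big[\big(\tfrac\tau2+2K\big)\|\delta^t\|_N^2+\|u\|^2\Big].
\end{aligned}
$$
The last step uses $w^t=u+X\delta^t$ and (4). As $\frac\tau2-2K\ge4K$, inequality (7) becomes
$$
\mathbb E_t\Big[V^{t+1}+\|u\|^2+2\|b\|_N^2+2\langle a,(I-N)\delta^t\rangle+4K\|\delta^t\|_N^2\Big]\le\Phi^t . \tag{8}
$$

**Step 4: contraction.** From $a=u+Xb$, $\Lambda\preceq KI$ and (4), we have $\|a\|_\Lambda^2\le2K(\|u\|^2+2\|b\|_N^2)$. Thus
$$V^{t+1}\le\big(2K+\tfrac\tau2\big)\big(\|u\|^2+2\|b\|_N^2\big)\le\tau\big(\|u\|^2+2\|b\|_N^2\big).$$
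Since $1+1/\tau=1/\theta$, the left side of (8) is at least $\mathbb E_t\Phi^{t+1}/\theta$.

Finally, $\Phi^0=\|Xy^\star\|_\Lambda^2+\tau\Psi^0\le(2K+\tau)\Psi^0$. So
$$
\mathbb E\|y^T-y^\star\|_N^2\le\tfrac98\,\theta^T\Psi^0,\qquad\theta\le1-\tfrac1{17\Gamma}.
$$
This is the upper bound in Theorem 2.

For Theorem 3(c), use the **Bernoulli compressor**, which returns $w/p_i$ with probability $p_i$ and $0$ otherwise. Its relative variance is $\omega_i=1/p_i-1$, and the server can toss its coin. With $p_i=\sqrt{v_i/\kappa_\star}$, we get $\Gamma=\sqrt{\kappa_\star}$ and $\mathbb EM_i=p_iT$. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Chains

**Definition.** A *chain of ratio* $q\in[0,1)$ consists of matrices $C_0,C_1,S_0,S_1\in\mathbb R^{k\times r}$, for some $r$, with indices read modulo 2, such that:

- **(i)** $N(C_j-qC_{j+1})=S_j+qS_{j+1}$ for $j=0,1$;
- **(ii)** for each client $i$, the rows of $C_{0,i}$ and $S_{0,i}$ are orthogonal to the rows of $C_{1,i}$ and $S_{1,i}$;
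- **(iii)** $\langle C_0,S_0\rangle=\langle C_1,S_1\rangle=1$.

A chain for $F^{-1/2}NF^{-1/2}$, with $F\in\mathcal D$, gives the chain $(F^{-1/2}C_j,\,F^{1/2}S_j)$ for $N$.

The first half of the next proof is the classical optimality condition for matrix scaling (Forsythe and Straus, 1955; Shapiro, 1985). Its use to build a worst case parallels the exactness of scaled small-gain tests in robust control (Shamma, 1994).

**Lemma 6.** *If $\kappa_\star>1$, there is a chain of ratio $q=\frac{K-1}{K+1}$.*

*Proof.* Use optimal coordinates. Let $\mathcal V_\pm$ be the eigenspaces of $N$ for the eigenvalues $K^{\pm1}$. Both are nonzero, by minimality of $K$. Let $\mathcal K_\pm$ be the set of block-diagonal parts of the matrices $P\succeq0$ with trace 1 and range in $\mathcal V_\pm$. These two sets are convex and compact.

Suppose that they are disjoint. Then a symmetric block-diagonal matrix $\Delta$ separates them strictly. After subtracting a multiple of $I$, we may assume that $\Delta$ is positive definite on $\mathcal V_+$ and negative definite on $\mathcal V_-$. The matrices $KI-N$ and $N-K^{-1}I$ are positive semidefinite, with kernels $\mathcal V_+$ and $\mathcal V_-$. So, for small $s>0$,
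$$K^{-1}(I+s\Delta)\prec N\prec K(I+s\Delta).$$
This contradicts the minimality of $K$.

Hence there are such matrices $P_+$ and $P_-$ with the same diagonal blocks. Put
$$
C_j=S_j=\tfrac1{\sqrt2}\big[\,P_+^{1/2},\ (-1)^jP_-^{1/2}\,\big]\in\mathbb R^{k\times2k}.
$$
Property (i) follows from $NP_\pm^{1/2}=K^{\pm1}P_\pm^{1/2}$ and $K=\frac{1+q}{1-q}$. Property (ii) holds because $C_{0,i}C_{1,i}^\top=\frac12(P_+-P_-)_{ii}=0$. Property (iii) holds because both traces equal 1. ∎

**Lemma 7.** *For each client $i$, there is a chain with ratio given by $q_i^2=\frac{\sqrt{v_i}-1}{\sqrt{v_i}+1}$, in which $S_1$ vanishes outside block $i$.*

*Proof.* Write $N=\begin{pmatrix}A&B\\B^\top&Q\end{pmatrix}$ with $A=N_{ii}$. Let $\sigma$ be the largest singular value of $A^{-1/2}BQ^{-1/2}$. Since $(N^{-1})_{ii}=(A-BQ^{-1}B^\top)^{-1}$, we have $v_i=1/(1-\sigma^2)$.

Let $D_0=\operatorname{Diag}(A,Q)$. The top singular vectors give a vector $a$ supported on block $i$ and a vector $b$ supported on the other blocks, with
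$$
\|a\|_{D_0}=\|b\|_{D_0}=1,\qquad Na=D_0(a+\sigma b),\qquad Nb=D_0(b+\sigma a).
$$
Put $s=v_i^{-1/2}$. Then $\sigma=2q_i/(1+q_i^2)$, $1-q_i\sigma=s$ and $\sigma-q_i=q_is$.

So $C_1=a/\sqrt s$, $C_0=b/\sqrt s$ and $S_j=sD_0C_j$ satisfy (i) and (iii). Property (ii) holds because, for each client, the blocks of one of the two indices vanish. ∎

### C.2 From a chain to a hard instance

Consider a $T$-round algorithm in which the server *hears* some set of clients in each round. A client that is heard delivers an arbitrary message, and the others deliver nothing. The set is determined by the server's past information and by coins that are independent of the instance. This covers uncompressed rounds, Bernoulli compressors and the setting of Theorem 3.

Given a chain, define the *level* by $\ell_0=0$ and
$$
\ell_{t+1}=\begin{cases}\ell_t+1&\text{if some client }i\text{ heard in round }t\text{ has }S_{\ell_t+1,\,i}\ne0,\\\ell_t&\text{otherwise.}\end{cases}
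$$
We use the convention $0^0=1$.

**Lemma 8.** *For every $\epsilon'>0$, there are a dimension $d$ and a random instance with $\Psi^0\le1$ such that the output satisfies*
$$\mathbb E\Psi\ge\mathbb E\,q^{2\ell_T}-\epsilon'.$$

The proof hides the chain by a random rotation and small dead zones, following Woodworth and Srebro (2016).

*Proof.* **The instance.** Fix $J\ge T+2$ and $\varsigma>0$. Let $U_1,\dots,U_J\in\mathbb R^{r\times d}$ be the blocks of a uniformly random $Jr\times d$ matrix with orthonormal rows, and let $U_0=0$. Define the *links*
$$A_{ij}=S_{j,i}(U_{j-1}+U_j),\qquad1\le j\le J.$$
Let $h_i$ be the indicator function of the set of all $y_i$ such that
$$
\|y_i\|^2\le\frac1{\lambda_{\min}(N)},\qquad
\langle A_{i1},y_i\rangle\ge\langle S_{1,i},C_{1,i}\rangle,\qquad
\langle A_{ij},y_i\rangle\ge-\varsigma\quad(2\le j\le J). \tag{9}
$$
We check next that this set is nonempty, so it defines an admissible $f_i$ by Section 2.1. For such $h_i$, the whole answer of the oracle is determined by the query and the point $y$ in (2), because $g_i(p)=\langle p,y\rangle-\|y\|^2/(2\beta_i)$.

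**The solution.** Put $Y_j=q^{j-1}(C_j-qC_{j+1})$ and $\bar y=\sum_{j=1}^JY_jU_j$. Properties (i)–(iii) give
$$
\|Y_j\|_N^2=q^{2(j-1)}(1-q^2),\qquad\text{so}\qquad\sum_{j=\ell+1}^J\|Y_j\|_N^2=q^{2\ell}-q^{2J}. \tag{10}
$$
For $j\ge2$, the matrix $Y_{j-1}+Y_j$ is a multiple of $C_{j+1}$. By (ii), we get $\langle A_{ij},\bar y_i\rangle=0$. Similarly $\langle A_{i1},\bar y_i\rangle=\langle S_{1,i},C_{1,i}\rangle$. Also $\|\bar y\|_N\le1$, so $\bar y$ satisfies (9). Since $y^\star$ minimizes $\|\cdot\|_N$ subject to (9),
$$\Psi^0=\|y^\star\|_N^2\le\|\bar y\|_N^2\le1 .$$

By (i),
$$N\bar y=\sum_{j=1}^Jq^{j-1}S_j(U_{j-1}+U_j)+q^JS_{J+1}U_J .$$
Using (9) at $y^\star$ and $\|y^\star-\bar y\|_N\le2$, we obtain
$$
\begin{aligned}
\|y^\star-\bar y\|_N^2&=\|y^\star\|_N^2-\|\bar y\|_N^2-2\langle N\bar y,y^\star-\bar y\rangle\\
&\le\frac{2n\varsigma}{1-q}+4q^J\max_j\|S_j\|_{N^{-1}} .
\end{aligned}\tag{11}
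$$
This is as small as we wish for large $J$ and small $\varsigma$, uniformly in $d$.

**A truncated run.** Run the algorithm with a modified oracle. In round $t$, client $i$ is answered using only the norm constraint and the links $j\le\ell_t+1$.

Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by all coins and by $U_1,\dots,U_\ell$. Let $\mathcal F_{\ell,i}$ be generated by $\mathcal F_\ell$ and $S_{\ell+1,i}U_{\ell+1}$. We claim that, in the truncated run:

- the event $\{\ell_t=\ell\}$ belongs to $\mathcal F_\ell$;
- on this event, the server's information at the start of round $t$ is $\mathcal F_\ell$-measurable;
- on this event, the information of client $i$ throughout round $t$ is $\mathcal F_{\ell,i}$-measurable.

We argue by induction on $t$. The downlink messages and the set of clients heard are $\mathcal F_\ell$-measurable, so the decision to raise the level is too. The truncated oracle of client $i$ is $\mathcal F_{\ell,i}$-measurable. If the level stays the same, every client heard has $\mathcal F_{\ell,i}=\mathcal F_\ell$. If it rises, we use $\mathcal F_{\ell,i}\subseteq\mathcal F_{\ell+1}$. This proves the claim.

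**The two runs agree with high probability.** Consider an answer $y$ given to client $i$ at level $\ell$, and an omitted link $j\ge\ell+2$. Let $\mathcal V\subset\mathbb R^d$ be spanned by the rows of $U_1,\dots,U_\ell$ and of $S_{\ell+1,i}U_{\ell+1}$.

The rows of $A_{ij}$ are orthogonal to $\mathcal V$. For $j=\ell+2$, this uses $S_{\ell+2,i}S_{\ell+1,i}^\top=0$, which is part of (ii). Given $\mathcal F_{\ell,i}$, the law of the $U_j$ is invariant under the orthogonal maps that fix $\mathcal V$ pointwise. So each row of $A_{ij}$ is uniform on a sphere in $\mathcal V^\perp$, while $y$ is fixed. By Minkowski's and the Cauchy–Schwarz inequalities,
$$
\mathbb E\big[\langle A_{ij},y\rangle^2\,\big|\,\mathcal F_{\ell,i}\big]\le\frac{2\|S_j\|^2}{\lambda_{\min}(N)\,(d-Jr)} .
$$

The number of oracle calls is bounded independently of $d$. By Markov's inequality and a union bound, with probability tending to 1 as $d\to\infty$, every answer satisfies all the omitted constraints. A minimizer over a larger set that lies in the smaller set also minimizes over the smaller set. On this event, the truncated run therefore coincides with the true run.

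**The error.** Write $|(x,y)|^2=\|x\|_H^2+\sum_i\beta_i^{-1}\|y_i\|^2$, so that $|(x(y),y)|=\|y\|_N$. We may project the output $o$ onto the unit ball of this norm. Since $\Psi^0\le1$, this does not increase $\Psi$.

In the truncated run, $o$ is $\mathcal F_\ell$-measurable on $\{\ell_T=\ell\}$. Given $\mathcal F_\ell$, the matrix $\sum_{j>\ell}Y_jU_j$ has a symmetric law. By (10), on this event,
$$
\mathbb E\big[\,|o-(x(\bar y),\bar y)|^2\,\big|\,\mathcal F_\ell\big]\ge q^{2\ell}-q^{2J}.
$$

All the squared distances involved are at most 4. Replacing $\bar y$ by $y^\star$ changes them by at most $4\|y^\star-\bar y\|_N$. Passing to the true run changes the expectations by $o(1)$ as $d\to\infty$. Choose $J$ and $\varsigma$ using (11), and then take $d$ large. ∎

### C.3 Conclusion of the proofs of Theorems 1–3

**Theorem 1.** If $\kappa_\star=1$, there is nothing to prove. Otherwise apply Lemma 8 to the chain of Lemma 6, and use $\ell_T\le T$. The worst case is at least the average over the random instance, so $\mathcal E_T\ge q^{2T}$.

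**Theorem 2.** The identity is an admissible compressor, and $1-q^2=4K/(K+1)^2\le4/K$. By Theorem 1, $\mathcal E_T\ge\max\{1-4/K,0\}^T$.

Now fix $i$ and use the chain of Lemma 7. The level can pass from an even value to an odd one only when client $i$ is heard. So
$$\ell_T\le2M_i . \tag{12}$$
Give client $i$ the Bernoulli compressor with $p_i=1/(1+\omega_i)$, and give the others the identity. Then $M_i$ is binomial, and Lemma 8 yields
$$
\mathcal E_T\ge\mathbb E\,q_i^{4M_i}=\Big(1-\frac{1-q_i^4}{1+\omega_i}\Big)^T,
\qquad
1-q_i^4=\frac{4\sqrt{v_i}}{(\sqrt{v_i}+1)^2}\le\frac4{\sqrt{v_i}} .
$$
The largest of these $n+1$ bounds is at least $\max\{1-4/\Gamma,0\}^T$. The bound on the number of rounds follows from $-\log(1-s)\le2s$ for $0\le s\le\frac12$.

**Theorem 3(a).** We may assume $v_i>1$. Suppose that $\mathbb EM_i\le M$ on every instance. Lemma 8, (12) and Jensen's inequality give $\epsilon\ge q_i^{4M}$. Since
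$$\log q_i^{-4}=2\log\frac{\sqrt{v_i}+1}{\sqrt{v_i}-1}\le\frac4{\sqrt{v_i}-1},$$
the claim follows. ∎

**The error in $x$ alone.** Let $q>0$ and $\chi_j=\|x(C_j-qC_{j+1})\|_H^2$.

Suppose that $\chi_0=0$. Then $N$ acts on $C_0-qC_1$ as $\operatorname{Diag}(\beta_i^{-1}I)$. Pairing (i) with $C_1$ and using (ii) and (iii) gives $q=-q\sum_i\beta_i^{-1}\|C_{1,i}\|^2$, which is impossible.

So $\chi_0>0$, and the hidden part of $x(\bar y)$ at level $\ell\le T$ has squared $H$-norm at least $\chi_0q^{2\ell+2}$. The last step of Lemma 8 then gives $\mathbb E\|x-x^\star\|_H^2\ge\chi_0q^2\,\mathbb E\,q^{2\ell_T}-\epsilon'$.

## Appendix D: Proofs of Propositions 4 and 5

We use the following observation. Suppose that $y_i'=y_iO_i$ for orthogonal matrices $O_i$. Then $\|y'\|_D=\|y\|_D$ for every $D\in\mathcal D$, and therefore
$$\|y'\|_N^2\le\kappa_\star\|y\|_N^2 . \tag{13}$$

### D.1 Proof of Proposition 4

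The averaging argument and the use of anticommuting matrices come from the theory of completely bounded maps (Paulsen, 2002; Pisier, 2001).

**The general bounds.** Describe a split into two groups by signs $s_i=\pm1$. Let $\Sigma=\operatorname{Diag}(s_iI)$ and $c=\max_y\|\Sigma y\|_N^2/\|y\|_N^2$. Since $\Sigma^2=I$,
$$c^{-1}N\preceq\Sigma N\Sigma\preceq cN .$$
The two-block matrix $\frac12(N+\Sigma N\Sigma)$ lies between $\frac{1+1/c}2N$ and $\frac{1+c}2N$. So the optimal condition number of the split is at most $c$. By (13) applied to the two groups, it equals $c$.

Inequality (13) also gives $\kappa_{\rm cut}\le\kappa_\star$. The average of $\Sigma N\Sigma$ over all signs belongs to $\mathcal D$ and lies between $N/\kappa_{\rm cut}$ and $\kappa_{\rm cut}N$. Hence $\kappa_\star\le\kappa_{\rm cut}^2$.

**The example.** Every $N\succ0$ is the coupling matrix of a model. Take $G=I$, $\mu_i=0$, $L_i=L>1/\lambda_{\min}(N)$ and $E=(N-I/L)^{1/2}$.

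Let $\gamma_1,\dots,\gamma_p$ be real symmetric anticommuting $r\times r$ matrices with $\gamma_i^2=I$. They exist for $r=2^p$, have trace zero, and satisfy $(\sum_ic_i\gamma_i)^2=(\sum_ic_i^2)I$. Give each of the clients $0,\dots,p+1$ a block of $r$ rows. Define $N$ by $\|y\|_N=\|w\|$, where
$$
w_0=y_0,\qquad w_i=y_i+y_0\quad(1\le i\le p),\qquad w_{p+1}=y_{p+1}+\sum_{i=1}^p\gamma_iy_i .
$$
Replacing $y$ by $\Sigma y$ replaces $w$ by
$$
w_0'=s_0w_0,\qquad w_i'=s_iw_i+(s_0-s_i)w_0,\qquad
w_{p+1}'=s_{p+1}w_{p+1}+\sum_{i=1}^p(s_i-s_{p+1})\gamma_i(w_i-w_0).
$$
Thus $w'-\Sigma w$ is a sum of three terms, each of norm at most $2\sqrt p\,\|w\|$. So $\kappa_{\rm cut}\le(1+6\sqrt p)^2\le49p$.

Now take $d=r$, $y_0=-I$, $y_i=I$ for $1\le i\le p$, and $y_{p+1}=-\sum_i\gamma_i$. Then $\|y\|_N^2=r$. Multiply $y_i$ on the right by $\gamma_i$ for $1\le i\le p$. The last block of $w$ becomes $pI-\sum_i\gamma_i$, whose squared norm is $(p^2+p)r$. By (13), $\kappa_\star\ge p^2$. ∎

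### D.2 Proof of Proposition 5

After a diagonal change of variables, $N=I+uu^\top$ with $u_i=\sqrt{t_i}$. Then $N_{ii}=1+t_i$ and $(N^{-1})_{ii}=1-t_i/(1+t)$, which gives the formula for $v_i$. Taking $D=I$ shows that
$$\kappa_\star\le1+t=\sum_i\alpha_i^2L_i\Big/\sum_i\alpha_i^2\mu_i .$$

**Case $t_1\le t/2$.** The $t_i$ are the side lengths of a possibly degenerate polygon. So there are unit vectors $o_i\in\mathbb R^2$ with $\sum_it_io_i=0$. The matrix $y$ with rows $u_io_i$ has $\|y\|_N^2=t$. Rotating all its rows to a common direction gives $\|y'\|_N^2=t(1+t)$. By (13), $\kappa_\star=1+t$.

**Case $t_1>t/2$.** Let $t'=t-t_1$, $D=\operatorname{Diag}(1+t_1,(1+t')I)$ and
$$\sigma^2=\frac{t_1t'}{(1+t_1)(1+t')}=1-\frac1{v_1}.$$
On the span of the first basis vector and $(0,u_2,\dots,u_n)$, the matrix $D^{-1/2}ND^{-1/2}$ acts as $\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}$. On the orthogonal complement, it acts as $1/(1+t')$. This number lies in $[1-\sigma,1]$, because $t_1>t'$ implies $\sigma\ge t'/(1+t')$.

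So $\kappa_\star\le\frac{1+\sigma}{1-\sigma}$. Changing the sign of the first row exchanges the eigenvectors for $1\pm\sigma$, so (13) gives equality. Finally, $\frac{1+\sigma}{1-\sigma}=(\sqrt{v_1}+\sqrt{v_1-1})^2$. ∎
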